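# CHOOSING THE ARTIFICIAL FUNCTION IN STRUCTURED FIXED-POINT COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd showed that structure in a system of equations makes many pivots of Merrill's restart algorithm modular, and hence almost free. We ask how few nonmodular pivots can be guaranteed by scaling the artificial function, when only the structure is known and the scale factors must lie in $[1,e^\sigma]$. Nondegeneracy is assumed throughout.

Let the system consist of uncoupled blocks. Suppose that their separate paths reverse direction in the homotopy parameter $t$ at most $R$ times in all, and that $\log(t/(1-t))$ never falls by more than $W$ along any of them. Every fixed scaling can be made to suffer $3^{R/2}-1$ reversals. Independent log-uniform factors give at most $Re^z$ expected reversals on every such system, where $z=\sqrt{RW/\sigma}$, and a corresponding bound on nonmodular pivots. When $z\to\infty$ and $z=o(R)$, no distribution of factors that ignores the function values improves this exponent, even in its constant.

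A square-root exponent is also attained for separable banded systems satisfying a sign condition, provided $\sigma$ is at least a suitable multiple of $\log n$. It cannot be attained for all separable tridiagonal systems.

AMS(MOS) Subject Classification: 65H10, 90C33

Key Words: Fixed-point algorithms, modularity, structure, randomization, mountain climbing

## SIGNIFICANCE AND EXPLANATION

A homotopy method deforms all the equations of a system at once. When one part of the system forces the deformation to run backwards, every other part must retrace its steps. Easy subproblems can therefore combine into an exponentially long path.

Giving the parts enormously different weights prevents this, but makes the starting problem badly conditioned. For uncoupled systems we determine the trade-off between conditioning and the length of the path, and show that random weights achieve it.

## 1. Introduction.

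Merrill's algorithm [7] seeks a zero of $f:\mathbb R^n\to\mathbb R^n$, starting from an affine function $f^0$ with a unique zero $x^0$. Let $h(x,t)=tf(x)+(1-t)f^0(x)$, and let $\ell$ interpolate $h$ on the triangulation $\tilde K_1$ of $\mathbb R^n\times[0,1]$ with grid size 1. The algorithm follows the zeros of $\ell$ from $(x^0,0)$ until $t=1$.

Todd [12] calls a step *modular* if $\ell$ is affine on the union of the two simplices involved. The path is then straight across their common facet, and neither a function evaluation nor a full pivot is needed. If $\ell$ is not affine there, a path crossing the facet transversally must bend. We therefore measure work by the number of *corners* of the path. A corner at which $t$ reverses direction is a *turn*.

In [12] structure is used to cheapen the steps and, for banded functions, to select the starting simplex. The savings are estimated along straight paths. Our question is whether structure can also be used to select $f^0$ so that the true path has few corners.

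Consider first the strongest structure. Call $(f,f^0)$ *uncoupled* if the variables and equations split into $N$ blocks, with each block of $f$ and $f^0$ depending only on its own variables. Put $\tau=\log(t/(1-t))$. When the blocks are solved separately, suppose that

- their paths change simplex at most $P$ times in all;
- they make at most $R$ turns in all;
- $\tau$ never falls more than $W$ below an earlier value on any one of them.

We may multiply the $i$th block of $f^0$ by a factor $c_i$. A *rule of range* $\sigma$ is a probability distribution for $c\in[1,e^\sigma]^N$. It may depend on the structure and on the stated bounds, but not on the values of $f$.

We show that the best rule guarantees $\exp((1+o(1))\sqrt{RW/\sigma})$ expected turns, whenever this exponent is large compared with $\log R$ and small compared with $R$. A polynomial guarantee is possible exactly when $\sigma=\Omega(RW/\log^2R)$. Uncoupled blocks could of course be solved one at a time. But they isolate the cost of sharing the parameter $t$, and they are the building blocks of our result for coupled systems.

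Todd [13] proved that piecewise-linear homotopy algorithms can take exponentially many steps even on linear equations. Saigal [9, 10] proposed a componentwise homotopy for structured problems, and bounded its work on symmetric positive definite linear ones. Renegar [8] estimated the expected pivots per unit length of path for fine grids. None of these works gives an upper bound on the length of a path that turns repeatedly.

Our combinatorial setting is the mountain climbing problem [4, 14], for which the obvious bound is the product of the sizes of the mountains. The closest counting result is that of Terzi and Mungan [11] and Ferrari, Mungan and Terzi [2], who match the reachable states of a Preisach hysteresis model with increasing subsequences of a permutation. The equality case of theorem 3.3 is an analogue of their result, and growth of order $e^{c\sqrt n}$ is familiar for such counts from Lifschitz and Pittel [6]. To our knowledge, the upper bound for arbitrary mountains and the optimality of random scaling are new.

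Section 2 reduces uncoupled systems to mountain climbing, and section 3 bounds the number of turns by counting nested intervals. Section 4 analyzes random scaling, and section 5 shows that it is optimal. Section 6 treats functions with small bandwidth.

## 2. Paths of uncoupled systems.

Write $\mathbf 1$ for the vector of ones, and take integer parts coordinatewise. Then

$$\ell(x,t)=\int_0^1 h(\lfloor x+\theta\mathbf 1\rfloor,\lfloor t+\theta\rfloor)\,d\theta. \tag{1}$$

Indeed, as $\theta$ increases, the argument of $h$ runs through the vertices of a simplex containing $(x,t)$, and its mean is $(x,t)$.

Call a system *nondegenerate* if the component of $\ell^{-1}(0)$ containing $(x^0,0)$ is a polygonal arc from $t=0$ to $t=1$, with $0<t<1$ in between and with $t$ constant on no segment. We assume that each block is nondegenerate.

**Lemma 2.1.** (a) For an uncoupled system, each block of $\ell$ is the piecewise-linear homotopy of that block alone.

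(b) For any system, replacing $f^0$ by $cf^0$, $c>0$, preserves the sequence of simplices met by the path and adds $\log c$ to $\tau$.

*Proof.* Part (a), a variant of [12, lemma 6.1], is immediate from (1). For (b), take the barycentric weights of a zero of $\ell$, divide those on vertices with $t=0$ by $c$, and renormalize. This maps each simplex homeomorphically to itself, carries the old zeros onto the new ones, and multiplies $t/(1-t)$ by $c$. ∎

A *profile from $u$ to $v$*, where $-\infty\le u<v\le\infty$, is a continuous height function $\phi$ on an arc. It equals $u$ at one end (the *foot*) and $v$ at the other (the *summit*), lies strictly between these values elsewhere, and consists of finitely many strictly monotone *legs*. The legs are separated by *turns*, which are peaks or valleys. The *setback* of $\phi$ is the largest fall in height from any point to a later one, as we move from foot to summit.

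Thus $\tau$ is a profile on the path of each block. A family $\Phi=(\phi_1,\dots,\phi_N)$ of profiles from $u$ to $v$ is *generic* if no two members have turns at the same height. Let

$$X=\{(\xi_1,\dots,\xi_N):\phi_1(\xi_1)=\dots=\phi_N(\xi_N)\}.$$

We regard $\xi_i$ as the position of the $i$th *climber*. The first assertion below is the classical mountain climbing argument.

**Lemma 2.2.** Let $\Phi$ be generic. The component of $X$ containing the tuple of feet is an arc ending at the tuple of summits. Its number $M(\Phi)$ of legs depends only on the sequences of turn heights, and is unchanged by sufficiently small perturbations of them.

*Proof.* If no climber is at a turn, $X$ is parametrized locally by height. Otherwise exactly one climber is at a turn, and $X$ is parametrized locally by that climber's position. So $X$ is a compact 1-manifold whose only boundary points are the two tuples named.

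Along the arc, the next turn is found by comparing the heights of the ends of the current legs. These comparisons involve different members, so they are strict. ∎

We call this arc the *joint path*. By lemma 2.1(a), it is the path of the algorithm on an uncoupled system with generic profiles. It has $M-1$ turns, and

$$\text{the number of corners is at most } PM. \tag{2}$$

To see (2), note that the path is straight until some block changes simplex. On each leg, every block moves in one direction along its own path, so it makes each such change at most once.

## 3. Nests.

By lemma 2.2 we may break ties within each profile. In this section all turns have distinct heights.

A *dip* of $\phi$ is the closure of a maximal interval on which $\phi$ lies below its running maximum. It starts at a peak, where $\phi$ first reaches some height $a$. It descends to a lowest height $b$ and ends on returning to $a$. The lowest point divides it into two *halves*, the *fall* and the *rise*. Each half is a profile from $b$ to $a$, the fall being read backwards. We call $(b,a)$ the *span* of the dip and of its halves.

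Define $H(\phi)$ recursively to consist of the halves $\eta$ of all dips of $\phi$, together with all members of the sets $H(\eta)$. This is akin to rainflow counting in the theory of hysteresis [1].

For $u\le b<a\le v$, the *first passage* $\phi[b,a]$ is the subarc that ends at the first visit to $a$ and starts at the last earlier visit to $b$. It is a profile from $b$ to $a$.

**Lemma 3.1.** The size of $H(\phi)$ is the number of turns of $\phi$. The span of each member has length at most the setback of $\phi$. Moreover $H(\phi[b,a])\subseteq H(\phi)$.

*Proof.* Each turn is the initial peak of a dip, the lowest point of a dip, or a turn of one of its halves. The first claim follows by induction. The second holds because every span is contained in the span of a dip of $\phi$.

For the third we use induction on the number of turns. If $\phi[b,a]$ starts at a point where $\phi$ equals its running maximum, all its dips are dips of $\phi$. Otherwise it starts inside a dip with span $(b_0,a_0)$, where $b_0\le b<a_0<a$. Since it starts at the last visit to $b$, it starts on the rise $\eta$ of this dip. It then consists of $\eta[b,a_0]$, followed by an arc on which its running maximum agrees with that of $\phi$. Each of its dips is therefore a dip of $\eta[b,a_0]$ or of $\phi$. Finally $H(\eta[b,a_0])\subseteq H(\eta)\subseteq H(\phi)$ by induction. ∎

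Let $\eta$ be a half of a dip of $\phi_i$, with span $(b,a)$. Write $\Phi/\eta$ for the family in which $\phi_i$ is replaced by $\eta$ and every other $\phi_j$ by $\phi_j[b,a]$.

**Lemma 3.2.** $M(\Phi)=1+\sum_\eta M(\Phi/\eta)$, where $\eta$ ranges over the halves of the dips of all members of $\Phi$.

*Proof.* Let $J$ be the joint path. If subarcs of the $\phi_j$ are all profiles from $b$ to $a$, their joint path is an arc in $X$. If that arc meets $J$, it lies in $J$.

Applying this to the subarcs $\phi_j[u,a]$, we see that $J$ first reaches height $a$ when every climber is at its own first visit to $a$. Hence a dip of $J$ starts there exactly when a dip of some $\phi_i$ does.

Let $\eta^-$ and $\eta^+$ be the fall and rise of this dip of $\phi_i$. The joint path of $\Phi/\eta^-$ has the present point as its summit, and it leaves that point with climber $i$ beyond the peak. So it is the continuation of $J$. Its foot is the foot of the joint path of $\Phi/\eta^+$, which continues $J$ back to height $a$.

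These two joint paths are thus the halves of the dip of $J$. The dip contains $M(\Phi/\eta^-)+M(\Phi/\eta^+)$ turns, and every turn of $J$ lies in a dip. ∎

Say that $(b,a)$ *encloses* $(b',a')$ if $b<b'<a'<a$. A *nest* is a set containing at most one member of each $H(\phi_i)$, and nothing else, whose spans are totally ordered by enclosure. The empty set is a nest.

**Theorem 3.3.** $M(\Phi)$ is at most the number of nests. Equality holds if each member of $\Phi$ has at most two turns.

*Proof.* Call $(\eta_1,\dots,\eta_k)$, $k\ge0$, a *history* if each $\eta_j$ is a half of a dip of a member of $\Phi/\eta_1/\cdots/\eta_{j-1}$. By lemma 3.2 there are exactly $M(\Phi)$ histories.

Each span in a history encloses the next. By lemma 3.1, every term belonging to climber $i$ lies in $H(\phi_i)$. So if we keep only the last term of each climber, we obtain a nest. We claim that this nest determines the history.

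Take two different histories, and let their longest common initial part lead to the family $(\psi_1,\dots,\psi_N)$. At least one of them has a next term. Among the next terms choose one, $\eta$, whose span has the highest upper end $a$. Say that it belongs to climber $i$ and to the first history. The last term of climber $i$ in the first history is then a subarc of $\eta$.

Consider the last term of climber $i$ in the second history, if there is one. If it lies in the common part, it contains $\psi_i$, and so is not a subarc of $\eta$. Otherwise it lies in the arc assigned to climber $i$ at the next step of the second history. That arc is either a half of a dip of $\psi_i$ other than $\eta$, or a first passage $\psi_i[b',a']$ with $a'<a$. Neither meets the interior of $\eta$, since the dip containing $\eta$ starts at the first visit to $a$. The two nests therefore differ.

Now suppose that each member has at most two turns, and so at most one dip. This dip survives in the first passage across any interval enclosing its span. Hence every nest, listed from the outside in, is a history. ∎

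In particular, if $\phi_i$ has $R_i$ turns, then $R_i$ is even and

$$M(\Phi)\le\prod_i(1+R_i)\le3^{\sum_iR_i/2}. \tag{3}$$

## 4. Random scaling.

A nest uses each climber only once. If the profiles are shifted independently, the probability that a given set is a nest is therefore bounded by a product.

**Theorem 4.1.** Let $\phi_1,\dots,\phi_N$ be profiles from $-\infty$ to $\infty$, with at most $R$ turns in all and setbacks at most $W$. Let $s_1,\dots,s_N$ be independent, with densities at most $1/\sigma$. Then

$$E\,M(\phi_1+s_1,\dots,\phi_N+s_N)\le1+Re^z,\qquad z=\sqrt{RW/\sigma}.$$

*Proof.* The shifted family is generic with probability one. By lemma 2.2, (3) and bounded convergence, we may assume that the turns of each $\phi_i$ have distinct heights. We may also assume that there are exactly $R>0$ turns.

List the $R$ members of the sets $H(\phi_i)$ so that their spans have lengths $W\ge w_1\ge\dots\ge w_R>0$. Take members $j_1<\dots<j_k$ belonging to different climbers. Given the earlier shifts, the $r$th span is enclosed by the preceding one only if its shift lies in an interval of length $w_{j_{r-1}}-w_{j_r}$. So these members form a nest with probability at most

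$$\prod_{r=2}^k\frac{w_{j_{r-1}}-w_{j_r}}{\sigma}.$$

Let $y_j$ be the sum of these products over all increasing sequences ending in $j$, whether or not the climbers are different. Theorem 3.3 gives $EM\le1+\sum_jy_j$, and

$$y_j=1+\sum_{i<j}y_i\,\frac{w_i-w_j}{\sigma}.$$

Put $v_j=y_1+\dots+y_j$. Then $y_1=1$, $v_0=0$, and

$$v_j=v_{j-1}+y_j,\qquad y_{j+1}=y_j+v_j\,\frac{w_j-w_{j+1}}{\sigma}. \tag{4}$$

Let $\kappa=\sqrt{R\sigma/W}$. The two steps in (4) act on the vector $(y,v/\kappa)$ as shears, of sizes $1/\kappa$ and $\kappa(w_j-w_{j+1})/\sigma$. A shear $(\alpha,\beta)\mapsto(\alpha+s\beta,\beta)$ with $s\ge0$ multiplies Euclidean length by at most $e^{s/2}$, because

$$\frac{d}{ds}\big[(\alpha+s\beta)^2+\beta^2\big]=2(\alpha+s\beta)\beta\le(\alpha+s\beta)^2+\beta^2.$$

The sizes of all the shears add up to at most $R/\kappa+\kappa W/\sigma=2z$, and the initial vector is $(1,0)$. Hence $y_j\le e^z$ for every $j$. ∎

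Lemma 2.1 and (2) now give

**Corollary 4.2.** Choose the $\log c_i$ independently and uniformly in $[0,\sigma]$. For every uncoupled system with nondegenerate blocks, the path has at most $Re^z$ expected turns and at most $P(1+Re^z)$ expected corners.

The rule needs no knowledge of $P$, $R$ or $W$, and the blocks may have any dimensions. Dividing a block of $f$ by $c_i$ has the same effect on the zeros of $\ell$ as multiplying that block of $f^0$ by $c_i$. So the corollary is also a smoothed bound for a fixed $f^0$, with only one random number per block.

## 5. Optimality.

From now on let $f^0_i(x)=c_i(2x_i+1)$. For $0<t<1$, let $p_i$ and $q_i$ be the means of $\lfloor x_i+\theta\rfloor$ over $0<\theta<1-t$ and over $1-t<\theta<1$ respectively. Then $x_i=(1-t)p_i+tq_i$, and $(p_i,q_i)$ lies on the staircase with successive vertices

$$\dots,\ (-1,-1),\ (-1,0),\ (0,0),\ (0,1),\ (1,1),\ (1,2),\ \dots$$

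Its edges correspond to the triangles of the $(x_i,t)$ strip.

Suppose that $f$ is separable, $f(x)=\sum_jf^j(x_j)$. Let $F(q)=\sum_jF^j(q_j)$, where $F^j$ interpolates $f^j$ linearly between integers. By (1), the equation $\ell=0$ becomes

$$e^{-\tau}c_i(2p_i+1)+F_i(q)=0,\qquad1\le i\le n. \tag{5}$$

The path starts with $p_i=-\frac12$ and $q_i=0$ for all $i$.

**Lemma 5.1.** Let a scalar function take the values $-\alpha,-\beta,1$ at $0,1,2$, where $0<\alpha<\beta$. With factor $c$, its path changes simplex three times and has exactly two turns. The span of its dip is $(\log c-\log\beta,\ \log c-\log\alpha)$.

*Proof.* We solve (5) on the edges $q=0$, $p=0$, $q=1$ and $p=1$ in succession. On these edges $ce^{-\tau}$ moves monotonically from $\infty$ to $\alpha$, from $\alpha$ to $\beta$, from $\beta$ to $\beta/3$, and from $\beta/3$ to $0$. ∎

Call such an equation a *zigzag*. Its span can be any bounded open interval. For any fixed $c$, we can therefore choose $n$ zigzags of setback at most $W$ whose scaled spans are totally ordered by enclosure. Theorem 3.3 then gives $M=3^n$ with $R=2n$. So every deterministic rule attains the bound (3).

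For randomized rules we average over instances, as in Yao's principle [15].

**Theorem 5.2.** Let $n,W,\sigma$ vary so that $z=\sqrt{2nW/\sigma}$ satisfies $z\to\infty$ and $z/n\to0$. For every rule of range $\sigma$ there is a system of $n$ zigzags, with setbacks at most $W$, on which the expected number of turns is at least $e^{(1-o(1))z}$. The $o(1)$ term does not depend on the rule. The zigzags may be taken with $1\le\alpha<\beta\le e^{2W}$.

*Proof.* Fix $0<\rho<1$, and put

$$\gamma=\rho\min(\sigma,W),\qquad L=\Big\lceil\frac{W}{2\rho\gamma}\Big\rceil,\qquad\varepsilon=\frac W{2L}\le\rho\gamma.$$

Choose the unscaled spans independently, each with its midpoint uniform in $(0,\gamma)$ and its length independently uniform in $(0,W)$. All the spans lie in an interval of length $2W$. A common translation, which does not affect $M$, then gives the stated bounds on $\alpha$ and $\beta$.

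Fix any shifts $s_i=\log c_i\in[0,\sigma]$. Call $i$ *eligible* for $\zeta$ if $(\zeta-\varepsilon/2,\zeta+\varepsilon/2)\subseteq(s_i,s_i+\gamma)$. Each $i$ is eligible for a set of $\zeta\in[0,\sigma+\gamma]$ of length $\gamma-\varepsilon$. Hence for some $\zeta$ the number of eligible indices is at least

$$\nu=\frac{1-\rho}{1+\rho}\cdot\frac{n\gamma}{\sigma}.$$

For $1\le r\le L$, consider the square of pairs $(b,a)$ with

$$(r-1)\varepsilon<\zeta-b<r\varepsilon,\qquad(r-1)\varepsilon<a-\zeta<r\varepsilon.$$

The shifted span of an eligible zigzag has density $1/(\gamma W)$ on each of these squares. Spans in later squares enclose those in earlier ones.

Let $k=jL<\nu$, with $j$ a positive integer. Take an ordered list of $k$ eligible zigzags. The probability that each span encloses the next, with $j$ spans in each square, is $(\gamma W)^{-k}(\varepsilon^j/j!)^{2L}$. Each such list yields $2^k$ nests, and different lists yield different nests. By the equality case of theorem 3.3 and the inequality $j!\le ej(j/e)^j$,

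$$EM\ge(\nu-k)^k\Big(\frac2{\gamma W}\Big)^k\Big(\frac{\varepsilon^j}{j!}\Big)^{2L}\ge\Big[\Big(1-\frac k\nu\Big)\frac{e^2\lambda^2}{k^2}\Big]^k(ej)^{-2L}, \tag{6}$$

where

$$\lambda^2=\frac{\nu W}{2\gamma}=\frac{1-\rho}{1+\rho}\cdot\frac{z^2}4.$$

For fixed $\rho$ we have $L=O(1+W/\sigma)=O(1+z^2/n)=o(\lambda)$. Take $j=\lfloor\lambda/L\rfloor$. Then $j\to\infty$, $k/\lambda\to1$ and $L\log(ej)=o(k)$. Also $k/\nu\le W/(2\gamma\lambda)\le L/\lambda\to0$. Thus (6) gives $\log EM\ge(2-o(1))\lambda$, uniformly in the shifts.

The distribution of the instance does not depend on the shifts, and for each choice of shifts the family is almost surely generic. By Fubini's theorem, some single instance is generic with probability one under the given rule and has at least this expected number of legs. Finally let $\rho$ tend to zero sufficiently slowly. ∎

Let $V(R,W,\sigma)$ be the infimum, over rules of range $\sigma$, of the worst expected number of turns. The worst case is taken over uncoupled systems with parameters $R$ and $W$ whose scaled profiles are almost surely generic.

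**Corollary 5.3.** Let $R\to\infty$ through even values, and put $z=\sqrt{RW/\sigma}$.

(a) If $z/\log R\to\infty$ and $z/R\to0$, then $\log V\sim z$.

(b) $V$ is bounded by a polynomial in $R$ if and only if $z=O(\log R)$.

*Proof.* Part (a) and the sufficiency in (b) follow from corollary 4.2 and theorem 5.2. If $z/\log R$ is unbounded, pass to a subsequence and decrease $W$ until (a) applies. Decreasing $W$ cannot increase $V$, so $V$ is not polynomially bounded. ∎

## 6. Functions with small bandwidth.

Now let $f$ be separable, and let $f_i$ depend on $x_j$ only for $|i-j|\le d$, where $d\ge1$. A *cell* is obtained by choosing one edge of the staircase for each coordinate. Cells are convex in $(x,t)$, and $\ell$ is affine on each. They are the pieces used by Kojima [5]; see [12, section 6].

We impose the following sign condition.

**(S)** There are integers $k_i$ with $0<|k_i|\le K$ such that, at every integer point $y$ with each $y_j$ between $0$ and $k_j$ inclusive,

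- $1\le|f_i(y)|\le e^\omega$;
- $k_if_i(y)$ is positive if $y_i=k_i$, and negative otherwise.

For example, consider the discretized boundary value problem $f_i(x)=g_i(x_i)+\epsilon(2x_i-x_{i-1}-x_{i+1})$. It satisfies (S) for some $\omega$ if the $g_i$ have this sign pattern and $|g_i|\ge1+4|\epsilon|K$ at the grid points concerned. The $g_i$ need not be monotone, and $\epsilon$ need not shrink as $n$ grows.

Let $D$ be the region in which each $(p_i,q_i)$ lies on the $2|k_i|$ consecutive edges leading from the *first edge*, $q_i=0$, to the *last edge*, on which $q_i$ reaches $k_i$. Put $\mu_i=\log c_i$, and call $[\mu_i-\omega,\ \mu_i+\log2K]$ the *window* of $i$. Its length is $W=\omega+\log2K$.

**Lemma 6.1.** Under (S) the path stays in $D$. At any zero of $\ell$ in $D$, coordinate $i$ is on its first edge if $\tau$ is below its window, and on its last edge if $\tau$ is above its window.

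*Proof.* The symmetry $(p,q)\mapsto(-1-p,-q)$ of the staircase lets us suppose that $k_i>0$. In $D$, the number $F_i(q)$ is a convex combination of values $f_i(y)$ covered by (S), with $y_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$.

The path could leave $D$ through coordinate $i$ only at $(-1,0)$ or at $(k_i-1,k_i)$. At the former point both terms in (5) are negative, and at the latter both are positive. So it stays in $D$.

Below the window, (5) gives $|2p_i+1|<1$, which forces $q_i=0$. Above the window, $q_i\le k_i-1$ would give $F_i\le-1$, and hence $2p_i+1>2K$. This is impossible, since $p_i\le k_i-1$. ∎

A coordinate with a late window is thus held at exactly $q_i=0$, and $d$ consecutive such coordinates cut the system in two. We arrange the cuts as in George's nested dissection [3].

Split the coordinates into consecutive groups of size $d$, the last possibly smaller. Add the fewest empty groups needed to make their number $2^{L+1}-1$, so that $2^L\le n$. The *level* $l(I)$ of group $I$ is the exponent of 2 in $I$. Let $B_I$ consist of the groups $J$ with $|J-I|<2^{l(I)}$.

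Put

$$\sigma_l=2^{-l}\sigma/8,\qquad\Delta_0=0,\qquad\Delta_{l+1}=\Delta_l+2\sigma_l+2W.$$

Choose $s_I$ independently and uniformly in $[0,\sigma_{l(I)}]$. Give every coordinate of group $J$ the value

$$\mu=\Delta_{l(J)}+\sum_{I:\,J\in B_I}s_I. \tag{7}$$

The *subsystem* $B_I$ keeps the equations and variables of these groups, with all other variables set to zero. It also satisfies (S). We assume that these subsystems, which include the whole system, are nondegenerate with probability one.

**Theorem 6.2.** Let $f$ be separable, have bandwidth $2d+1$ and satisfy (S), with nondegeneracy as just stated. Put $P=n(2K)^d$. If $\sigma\ge4W\log_2n$, then (7) is a rule of range $\sigma$, and the expected number of corners is at most

$$4P^2\exp\sqrt{8PW/\sigma}.$$

*Proof.* The sum in (7) has one term from each level $l\ge l(J)$. A coordinate of level $l$ therefore has $\Delta_l\le\mu\le\Delta_l+2\sigma_l$. In particular $0\le\mu\le\sigma/2+2WL\le\sigma$. Put $\tau_l=\Delta_l-\omega-W/2$. All windows of level $l$ lie strictly between $\tau_l$ and $\tau_{l+1}$.

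By lemma 6.1, all zeros in $D$ at height $\tau_l$ lie in a single cell. The zeros in a cell form a convex set, so a nondegenerate path meets this height exactly once. The same holds for each subsystem. There are no corners below $\tau_0$ or above $\tau_{L+1}$.

Consider the slab $\tau_l\le\tau\le\tau_{l+1}$. Coordinates of level greater than $l$ have $q_i=0$ there, and their equations serve only to determine their own $p_i$. The remaining equations split into the subsystems $B_I$ with $l(I)=l$, of which there are at most $n2^{-l}$. The portion of the path in the slab is therefore the joint path of the corresponding portions for these subsystems, provided these are generic.

Within $B_I$, every group other than $I$ is on its last edges throughout the slab. So this portion of the path of $B_I$ meets at most $(2K)^d$ cells, each in a single segment. It changes cell only within the window of $I$. It thus has at most $(2K)^d$ turns, and setback at most $W$.

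Condition on all the shifts of levels other than $l$. Varying $s_I$ multiplies all the factors in $B_I$ by the same number, and affects no other subsystem of level $l$. By lemma 2.1(b), it translates the profile of $B_I$ together with the window of $I$. Hence the turn heights of $B_I$ in the slab are fixed numbers plus $s_I$.

The family is therefore almost surely generic, and theorem 4.1 applies with $P2^{-l}$ in place of $R$ and $\sigma_l$ in place of $\sigma$. Its exponent is $z=\sqrt{8PW/\sigma}$ at every level. The argument for (2), with cells in place of simplices, bounds the expected number of corners by

$$\sum_{l\ge0}P2^{-l}\big(1+P2^{-l}e^z\big)\le4P^2e^z.\qquad∎$$

The zigzags of theorem 5.2, with setbacks at most $\omega/2$, satisfy (S) with $k_i=2$. So fix $d$, $K\ge2$ and $\omega>0$, and let $4W\log_2n\le\sigma=o(n/\log^2n)$. For this class, the logarithm of the best guarantee on expected corners is $\Theta(\sqrt{n/\sigma})$. Here we have determined the order of the exponent, but not its constant.

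Finally, separability and small bandwidth are not enough by themselves.

**Theorem 6.3.** For every $n$ and $\sigma$ there is a separable tridiagonal $f$ such that, for all $c\in[1,e^\sigma]^n$, every polygonal path of zeros of $\ell$ from $t=0$ to $t=1$ has at least $3^{n-1}$ segments.

*Proof.* Let $\Lambda$ be linear between integers, with $\Lambda=0$ on $(-\infty,1]$, $\Lambda(2)=5$, $\Lambda(3)=0$ and $\Lambda=5$ on $[4,\infty)$. Put

$$f_1(x)=x_1-\tfrac92,\qquad f_i(x)=50e^\sigma\big(x_i-\Lambda(x_{i-1})\big)\quad(i\ge2).$$

The signs in (5) force $0\le q_i\le5$, so $|2p_i+1|\le11$. Follow the path from its last point with $c_1e^{-\tau}=9/2$. Along this portion $q_1$ moves from $0$ to $9/2$. Also $e^{-\tau}\le9/2$, so (5) gives $|q_i-\Lambda(q_{i-1})|<1$ for $i\ge2$.

Each passage of $q_{i-1}$ between $(-\infty,1]$ and $[4,\infty)$ therefore forces three such passages of $q_i$, in alternating directions. Since $q_n-1\le x_n\le q_n$, the coordinate $x_n$ passes between $(-\infty,1]$ and $[3,\infty)$ at least $3^{n-1}$ times, in alternating directions. It is monotone on each segment, and the result follows. ∎
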